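# Nearly Tight Space Bounds for Norm Queries and Least Squares in the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Row sampling maintains $\ell_2$ and $\ell_1$ subspace embeddings of the last $W$ rows of a stream in $\tilde O(n^2/\varepsilon^2)$ bits, where $n$ is the number of columns. We determine how far this can be lowered when one question, unknown in advance, will be asked about the window matrix $A$. Inputs have bounded integer entries and are chosen obliviously, and answers must be correct with probability $9/10$. Space is the memory kept between updates. The lower bounds assume that $\varepsilon$ is small and that the window length and entry bound are large enough.

Estimating $\|Ax\|_2$ to relative error $\varepsilon$ takes $\tilde\Theta(n^2+n^{3/2}/\varepsilon)$ bits. On polynomially conditioned windows, estimating the optimal least squares cost has the same complexity, while finding a $(1+\varepsilon)$-approximate solution takes $\tilde\Theta(n^2/\sqrt\varepsilon)$ bits. For $n=\Omega(\log(1/\varepsilon))$, estimating $\|Ax\|_1$ takes $n^2+n/\varepsilon^2$ bits, up to polylogarithmic factors and a factor $2^{O(\sqrt{\log W})}$. The $\ell_1$ algorithm uses exhaustive search and a read-only random string.

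## 1 Introduction

In the sliding window model [DGIM02], an algorithm reads a stream and answers questions about its $W$ most recent items. Braverman, Drineas, Upadhyay, Woodruff and Zhou [BDU+19] studied numerical linear algebra in this model. Each item is a row of length $n$, and the window is a matrix $A$. They gave a spectral approximation in $\tilde O(n^2/\varepsilon^2)$ space, with regression as an application, as well as algorithms for $\|Ax\|_1$ and for covariance approximation. Later work obtained $\tilde O(n^2/\varepsilon^2)$ space for $\ell_1$ [BDM+20, WY23]. Li [Li26] showed that this $\ell_1$ bound is optimal if all vectors $x$ must be answered simultaneously, even when nothing expires.

Often only one answer is needed. Storing $A$ so as to estimate $\|Ax\|_p$ for one unknown $x$ is the *subspace sketch problem* [LWW21]. Without expiration, a linear sketch solves it for $p\in\{1,2\}$ in $\tilde O(n/\varepsilon^2)$ bits; see [ACK+16, LWW21] for lower bounds. A sliding window algorithm cannot subtract the expired rows from such a sketch, because it no longer knows them. This leads to our question:

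> *How much of the space of a sliding window subspace embedding is needed to answer a single query?*

### 1.1 Our Contributions

Rows and query vectors have integer entries of magnitude at most $M$, and $0<\varepsilon\le 1/8$. The stream, the query time and the query are fixed independently of the algorithm's randomness. The algorithm learns the last two only when the query is asked, and must succeed with probability $9/10$.

Space is the number of bits kept between updates. Computation and read-only random bits are free. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of $\log(nWM/\varepsilon)$. All lower bounds assume, for a large absolute constant $C$, that
$$n\ge2,\qquad \varepsilon\le 1/C,\qquad M\ge (n/\varepsilon)^C,\qquad W\ge C(n/\varepsilon)\log M. \tag{$\star$}$$

**Theorem 1.1** ($\ell_2$ Queries). *There is a sliding window algorithm that returns $(1\pm\varepsilon)\|Ax\|_2^2$ using $\tilde O(n^2+n^{3/2}/\varepsilon)$ bits. Under $(\star)$, every such algorithm needs $\Omega((n^2+n^{3/2}/\varepsilon)\log M)$ bits.* (See Sections 3 and 6.)

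Thus accuracy $1/\sqrt n$ costs essentially no more than constant accuracy. The $n^2$ term of the lower bound is an elementary reduction, and our contribution is the joint dependence on $n$ and $\varepsilon$.

For $\ell_1$, the cost of expiration and the cost of accuracy add.

**Theorem 1.2** ($\ell_1$ Queries). *There is a sliding window algorithm that returns $(1\pm\varepsilon)\|Ax\|_1$ using $2^{O(\sqrt{\log W})}\cdot\tilde O(n^2+n/\varepsilon^2)$ bits. If $(\star)$ holds, $n\ge C\log(1/\varepsilon)$ and $W\ge (n/\varepsilon^2)\log^C(n/\varepsilon)$, then every such algorithm needs $\tilde\Omega(n^2+n/\varepsilon^2)$ bits.* (See Sections 4 and 6.)

The $n/\varepsilon^2$ term of this lower bound is due to [LWW21]. The $\ell_1$ algorithm uses exhaustive search and full independence, and we claim no bound on its time or its work space within an update. Our other algorithms use only matrix factorizations and 4-wise independent hashing.

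**Theorem 1.3** (Least Squares). *Let the window be $[A\ b]$, and assume that at query time it has full column rank and smallest singular value at least $1/M$. Let $\mathrm{OPT}=\min_z\|Az-b\|_2^2$.*

1. *One can return $(1\pm\varepsilon)\mathrm{OPT}$ using $\tilde O(n^2+n^{3/2}/\varepsilon)$ bits. Under $(\star)$, $\Omega((n^2+n^{3/2}/\varepsilon)\log M)$ bits are necessary.*
2. *One can deterministically return $z$ with $\|Az-b\|_2^2\le(1+\varepsilon)\mathrm{OPT}$ using $\tilde O(n^2/\sqrt\varepsilon)$ bits. Under $(\star)$, $\Omega((n^2/\sqrt\varepsilon)\log M)$ bits are necessary, even with randomization.*

(See Sections 5 and 6.) The two bounds cross at $\varepsilon\approx1/n$. For smaller $\varepsilon$, finding a solution is cheaper than estimating its cost.

Finally, [BDU+19, Theorems 6.19 and 6.24] give bounds of $\tilde\Theta(n/\varepsilon^2)$ for covariance approximation. Their hard instance needs $\varepsilon=\Omega(1/\sqrt n)$. We show that the answer changes at that point.

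**Theorem 1.4** (Covariance Approximation). *Let $\varepsilon\le1/(16\sqrt n)$. One can return a matrix $B$ with $\|A^\top A-B^\top B\|_F\le\varepsilon\|A\|_F^2$ using $\tilde O(n^{3/2}/\varepsilon)$ bits. Under $(\star)$, $\Omega((n^{3/2}/\varepsilon)\log M)$ bits are necessary.* (See Sections 5 and 6.)

| Problem | Upper bound from [BDU+19, BDM+20, WY23] | New upper and lower bound |
|---|---|---|
| $\ell_2$ query, least squares cost | $\min(n^2/\varepsilon^2,\ n^3/\varepsilon)$ | $n^2+n^{3/2}/\varepsilon$ |
| $\ell_1$ query | $n^2/\varepsilon^2$ | $n^2+n/\varepsilon^2$ |
| Least squares solution | $\min(n^2/\varepsilon,\ n^3/\sqrt\varepsilon)$ | $n^2/\sqrt\varepsilon$ |
| Covariance, $\varepsilon\le1/(16\sqrt n)$ | $\min(n/\varepsilon^2,\ n^3/\varepsilon)$ | $n^{3/2}/\varepsilon$ |

Table 1: Space in bits, under the assumptions of the theorems. We omit polylogarithmic factors, and the factor $2^{O(\sqrt{\log W})}$ for $\ell_1$. Our summaries are not subsets of the rows.

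### 1.2 Overview of Our Techniques

**Lower bounds.** A group of $\Theta(n)$ rows can hold $\Theta(n^2)$ signs, each of which changes some quadratic query by a relative amount $1/\sqrt n$. Accuracy $\varepsilon$ therefore resolves $1/(\varepsilon\sqrt n)$ such groups at each scale. The instance combines the sign encoding of [BDU+19] with the repeated blocks of [DGIM02].

**Partial cancellation for $\ell_2$.** We keep an exact linear sketch of the whole stream. We cancel the expired rows only in the directions where they dominate the window. What remains acts as background noise and causes no bias.

To find these directions, we truncate dyadic blocks, as in the additive-error sketches of [WLL+16] (see also [YWL+24]), but we measure size against later rows. The determinant potential of [CMP16] bounds the total rank. In $\tilde O(n^2/\delta)$ bits we obtain a $\delta$-spectral approximation and an unbiased correction whose error on each fixed query is only $O(\delta/\sqrt n)$.

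**Sparse plus low-rank cancellation for $\ell_1$.** We choose $\tilde O(n)$ representative queries, using an online form of a volumetric spanner [HK16, WY22]. On these queries, the sketch of each block is close to a sparse matrix plus a low-rank matrix, and the total description is short. The cancellation error is far larger than $\varepsilon$, but it is independent of the sketch columns of the active rows. We design an estimator that tolerates such noise, based on hierarchical subsampling [IW05, Gan15].

**Organization.** Section 2 gives the basic data structure. Sections 3 and 4 treat $\ell_2$ and $\ell_1$ queries, Section 5 gives applications, and Section 6 proves the lower bounds. Appendix A contains notation and the earlier results we use.

## 2 A Data Structure for Dyadic Blocks

We start a fresh copy of each algorithm every $W$ updates and discard it after $2W$ updates. We may therefore assume that the rows are $r_0,\dots,r_t$ with $t<N$, where $N\ge 2W$ is a power of two and $N\le\mathrm{poly}$. The window is $[t_0,t]$.

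For a set $J$ of times, $A_J$ is the $N\times n$ matrix with rows $r_i$ for $i\in J$ and zero rows elsewhere. We identify $A$ with $A_{[t_0,t]}$.

A *block* is a dyadic interval. There are $L=1+\log N$ levels of blocks, and $J^+$ denotes the block after $J$ on its level. The window is a disjoint union of at most $2L$ blocks. The binary expansion of $t_0$ splits $[0,t_0)$ into at most $L$ blocks $J$, each a left child with $t_0\in J^+$.

**Lemma 2.1.** *Let $1/\mathrm{poly}\le\theta,\lambda\le1$ and $S\in\{0,\pm1\}^{k\times N}$. Using $\tilde O(n(n+k)/\theta)$ bits, one can maintain $B_J=U_J^\top A_J$ and $SU_J$, up to negligible error, for all completed blocks $J$. Here $U_J$ has orthonormal columns supported on $J$, may change over time, and does not depend on $S$. The residual $D_J=A_J-U_JB_J$ satisfies*
$$D_J^\top D_J\preceq\theta\Big(\lambda I+\sum_{\max J^+<i\le t}r_i^\top r_i\Big).\tag{1}$$

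*Proof.* For the unfinished block of each level, store $A_J^\top A_J$ and $SA_J$ exactly. When the block ends, use $A_J^\top A_J$ to find $T$ such that $U_J=A_JT$ is an orthonormal basis of the column space of $A_J$. This gives $B_J$ and $SU_J$. Call the number of columns of $U_J$ the *rank* $\rho_J$. Blocks of rank zero are not stored.

A *class* consists of the left children of one level, or of its right children. (The root counts as a left child.) Put $\theta_0=\theta/(4+4\log n)$. After each update, sweep each class from newest to oldest. At block $J$, let
$$R=\lambda I+\sum_{J'\text{ later in the class}}B_{J'}^\top B_{J'}.$$
While fewer than $\rho_J/2$ eigenvalues of $B_JR^{-1}B_J^\top$ exceed $\theta_0$, *truncate* $J$ as follows. Let $Q$ hold the eigenvectors of the eigenvalues above $\theta_0$. Replace $(B_J,SU_J)$ by $(Q^\top B_J,SU_JQ)$, which replaces $U_J$ by $U_JQ$.

Each truncation at least halves the rank, so a block is truncated at most $1+\log n$ times. Multiplying by $Q$ does not enlarge rounding errors. Hence the stored matrices stay within a negligible $\eta$ of their exact values.

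Let $Q_\perp$ hold the discarded eigenvectors. A truncation increases $\|D_Jx\|_2^2$ by
$$\|Q_\perp^\top U_J^\top A_Jx\|_2^2\le2\theta_0x^\top Rx+2\eta^2\|x\|_2^2\le4\theta_0\Big(\lambda\|x\|_2^2+\sum_{J'}\|A_{J'}x\|_2^2\Big),$$
where the factors of two absorb rounding. The blocks $J'$ are disjoint and begin after $J^+$. Summing over truncations proves (1).

After a sweep, every stored block satisfies
$$\det(R+B_J^\top B_J)\ge(1+\theta_0)^{\rho_J/2}\det R.$$
These inequalities telescope along a class, from $\lambda^n$ to at most $\mathrm{poly}^n$. So each class has total rank $\tilde O(n/\theta)$, and each unit of rank costs $n+k$ numbers. ∎

## 3 $\ell_2$ Queries in the Sliding Window Model

Fix $\lambda=\varepsilon/(10nM^2)$. Write $G=A^\top A+\lambda I$ and $\|x\|_G^2=x^\top Gx$.

**Theorem 3.1.** *Let $1/\mathrm{poly}\le\delta\le1/2$. Using $\tilde O(n^2/\delta)$ bits, one can produce, up to negligible error, a deterministic matrix $H\succeq\lambda I$ and a random matrix $\hat E$ such that $0\preceq G-H\preceq\delta G$ and $\mathbb E\hat E=G-H$. Moreover, for all fixed $x,y$,*
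$$\operatorname{Var}(x^\top\hat Ey)\le\frac{74\delta^2}{n}\|x\|_G^2\|y\|_G^2.$$

### 3.1 Algorithm

Let $\theta=\delta/(2L)$ and $k=\lceil n/\theta\rceil$. Let $P$ be an $n\times N$ CountSketch (Fact A.1). For each level $\ell$, let $\Pi_\ell z$ be the concatenation of the vectors $Pz_J\in\mathbb R^n$ over the blocks $J$ of that level, where $z_J$ is $z$ with the entries outside $J$ set to zero.

For each level, draw two further independent CountSketches $C_1,C_2$ with $k$ rows. Let $S$ be the stack of all the matrices $C_1\Pi_\ell$ and $C_2\Pi_\ell$. We maintain:

1. the exact matrix $SA_{[0,t]}$;
2. a *coarse* copy of Lemma 2.1, with threshold $1/L$ and sketch $S$;
3. a *fine* copy of Lemma 2.1, with threshold $\theta$ and sketch $P$.

Each takes $\tilde O(n^2/\delta)$ bits.

### 3.2 Analysis

*Proof of Theorem 3.1.* Using the fine copy, set $H=\lambda I+\sum_JB_J^\top B_J$, summed over the blocks of the window. Then $G-H=\sum_JD_J^\top D_J$. By (1), each term is at most $\theta G$, which proves the first claim.

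Next we partially cancel the expired rows. Let $A'$ be $A_{[0,t]}$ minus the coarse matrices $U_JB_J$ of the blocks of $[0,t_0)$. We can compute $SA'$. For each of these blocks, all rows after $J^+$ lie in the window. So (1) gives $A'^\top A'\preceq2G$.

Fix a block $J$ of the window, on level $\ell$, and let $V=A'-U_JB_J$, now using the fine copy. The matrix $V$ is deterministic. It equals $D_J$ on $J$ and $A'$ elsewhere, so $V^\top V\preceq2G$. Since $PU_J$ determines $\Pi_\ell U_J$, we can compute $C_1\Pi_\ell V$ and $C_2\Pi_\ell V$.

Let $Y_a$ consist of the $n$ rows of $C_a^\top C_a\Pi_\ell V$ that belong to $J$. Define
$$\hat E_J=Y_1^\top Y_2,\qquad\hat E=\sum_J\hat E_J.$$

Let $\|x\|_G=\|y\|_G=1$, and put $u=\Pi_\ell Vx$ and $v=\Pi_\ell Vy$. Their parts belonging to $J$ are $u_J=PD_Jx$ and $v_J=PD_Jy$. Given $P$, the vectors $Y_1x$ and $Y_2y$ are independent with means $u_J$ and $v_J$. By Fact A.1, their covariance matrices are at most $(2/k)\|u\|_2^2I_n$ and $(2/k)\|v\|_2^2I_n$. Hence
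$$\operatorname{Var}(x^\top\hat E_Jy\mid P)\le\frac2k\big(\|u\|_2^2\|v_J\|_2^2+\|v\|_2^2\|u_J\|_2^2\big)+\frac{4n}{k^2}\|u\|_2^2\|v\|_2^2.$$

Fact A.1 and the triangle inequality in $L^2$ give $\mathbb E\|\Pi_\ell z\|_2^4\le3\|z\|_2^4$ for every $z$. By Cauchy–Schwarz, the expectation of the right side above is at most
$$24\theta/k+48n/k^2\le72\theta^2/n.$$
The conditional mean $\langle PD_Jx,PD_Jy\rangle$ has expectation $x^\top D_J^\top D_Jy$ and variance at most $2\theta^2/n$. So $x^\top\hat E_Jy$ is unbiased, with variance at most $74\theta^2/n$. Adding standard deviations over at most $2L$ blocks completes the proof. ∎

*Proof of the upper bound in Theorem 1.1.* Take
$$\delta=\min(1,\varepsilon\sqrt n)/100.\tag{2}$$
The value $F=\|Ax\|_2^2$ is an integer, and $\|x\|_G^2\le F+1$. The number $x^\top(H-\lambda I)x$ is zero if $F=0$ and at least $0.98$ otherwise, so we recognize the case $F=0$.

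If $F\ge1$, return $x^\top(H-\lambda I+\hat E)x$. This has mean $F$ and standard deviation at most $\varepsilon F/5$. Chebyshev's inequality finishes the proof. ∎

## 4 $\ell_1$ Queries in the Sliding Window Model

For a vector or matrix $Y$, let $\varphi(Y)$ be the sum of $\min(1,y^2)$ over its entries $y$.

### 4.1 A Sketch That Tolerates Independent Noise

**Lemma 4.1.** *Let $C\Lambda\le w\le\mathrm{poly}$. There is a random integer matrix $S$ with $k=\tilde O(w)$ rows, $N$ independent columns and entries at most $\mathrm{poly}$, with the following properties.*

1. *For every $v\in\mathbb R^N$, $\ \mathbb E\varphi(Sv)\le k\|v\|_1$.*
2. *Let $v\in\mathbb Z^N$ be supported on a known set $\mathcal A$, and let $F$ be known, with $\max(1,\|v\|_1)\le F\le\mathrm{poly}$. Let $\xi$ be independent of the columns indexed by $\mathcal A$, with $\|\xi\|_2\le\sqrt wF$. From $Sv+\xi$ one can estimate $\|v\|_1$ within $\tilde O(F/\sqrt w)$, with probability $19/20$.*

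*Proof.* Use levels $\ell=0,\dots,\ell_{\max}$, where $\ell_{\max}=O(\Lambda)$ and $2^{\ell_{\max}}\ge160F$ for all permitted $F$. Coordinate $i$ draws a depth $g_i$ with $\Pr[g_i\ge\ell]=2^{-\ell}$.

Each level has two groups of hash tables with $w$ buckets each. A group contains an odd number $\Theta(\Lambda)$ of tables. Let $\Gamma=O(\Lambda^2)$ be the total number of tables, and let $k=\Gamma w$. In every table, $i$ draws an independent bucket and sign. In a table of level $\ell\le g_i$, it adds $w2^\ell v_i$ times its sign to its bucket.

For independent signs, $\mathbb E\min(1,(\sum\pm z_i)^2)\le\sum\min(1,z_i^2)$. So a table of level $\ell$ contributes at most
$$\sum_i2^{-\ell}\min(1,(w2^\ell v_i)^2)\le w\|v\|_1$$
to $\mathbb E\varphi(Sv)$. This proves part 1.

For part 2, condition on $\xi$ and divide $v$ and $\xi$ by $F$. Define the *noise* of $i\in\mathcal A$ in a table as its sign times everything else in its bucket, including the entry of $\xi$. This is defined whatever $g_i$ is. Let $e_{i\ell}$ and $e'_{i\ell}$ be the medians of the noises over the two groups of level $\ell$.

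*The medians are bounded.* By a Chernoff bound, with probability $0.99$ every level satisfies
$$\sum_{j:\,g_j\ge\ell}\min\big(1,(w2^\ell v_j/20)^2\big)\le w/10,$$
since the mean is at most $w/20$. Fix such depths. In one table, the other coordinates contribute more than $20$ in magnitude with probability at most $1/10$. The entry of $\xi$ does so with probability at most $1/400$. The tables are now independent, so overall, with probability $0.98$, all medians lie in $[-40,40]$.

In the analysis we clip the medians to this interval. This changes the estimator with probability at most $0.02$.

*The estimator.* Let $\ell_i$ be the least $\ell$ with $|w2^\ell v_i+e_{i\ell}|\ge120$. Set
$$X_i=\mathbf 1[g_i\ge\ell_i]\cdot\operatorname{sign}(w2^{\ell_i}v_i+e_{i\ell_i})\cdot\frac{w2^{\ell_i}v_i+e'_{i\ell_i}}{w},$$
and set $X_i=0$ if there is no such level. The decoder finds $X_i$ by scanning the levels $\ell\le g_i$, and returns $\sum_{i\in\mathcal A}X_i$.

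If $v_i=0$, then $X_i=0$. Otherwise, let $a_i$ be the least $\ell\ge0$ with $w2^\ell|v_i|\ge80$. Then $\ell_i\in\{a_i,a_i+1\}$, the sign is that of $v_i$, and
$$|X_i|\le3\cdot2^{a_i}|v_i|\,\mathbf 1[g_i\ge a_i].\tag{3}$$

*Mean.* Condition on everything except $g_i$ and the signs of $i$ in the second groups. This fixes $\ell_i$, while $e'_{i\ell_i}$ is symmetric and independent of $g_i$. Therefore $Z_i=X_i-|v_i|$ has conditional mean zero.

*Variance.* If $w|v_i|\ge160$, then $\ell_i=0$ and $|Z_i|\le40/w$. Otherwise $w2^{a_i}|v_i|<160$, and we use (3). In both cases $\mathbb EZ_i^2=O(|v_i|/w)$.

Now let $i\ne j$. If they share no bucket, the conditioning above also fixes $Z_j$, so this event contributes zero to $\mathbb EZ_iZ_j$. They share a bucket with probability at most $\Gamma/w$, independently of the depths. Thus (3) gives $|\mathbb EZ_iZ_j|\le16|v_i||v_j|\Gamma/w$.

The total variance is $O(\Gamma/w)$, and Chebyshev's inequality proves part 2. ∎

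### 4.2 Guides and Codes

Let $d=\lceil\sqrt{\log 2W}\rceil$ and $N=2^{d^2}$. A *node of height $j$* is a block of length $2^{dj}$. Nodes form a tree of height $d$ with $2^d$ children per internal node. In this section, $\lambda=1/(2\cdot6^dNnM)$.

**Guides.** A node $I$ of height $j$ stores a *guide*, which is a list of $\tilde O(n)$ integer rows $a_i$ with timestamps $i\in I$. For $s\in I$, it defines the norm
$$\nu_{I,s}(x)=\sum_{i\ge s}|\langle a_i,x\rangle|+3^j|I|\lambda\|x\|_1.$$
The guide of a leaf is its row.

For an internal node, concatenate the children's guides. Let $\nu^\circ_s$ be the resulting suffix norm with regularizer $\lambda'\|x\|_1$, where $\lambda'=3^{j-1}|I|\lambda$. Apply Fact A.2 to the rows $\lambda'e_1,\dots,\lambda'e_n$, followed by the concatenated rows in reverse order. Choose the weights $\omega_i$ by a fixed deterministic rule, and replace $a_i$ by $\lceil2\omega_i\rceil a_i$.

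The prefix of length $n$ shows that the first $n$ weights are at most $3/2$. Hence $\nu_s^\circ\le\nu_{I,s}$. Using $\lceil2\omega_i\rceil\le2\omega_i+1$ gives $\nu_{I,s}\le6\nu_s^\circ$. In particular, the norm of a node dominates that of its child containing $s$. By induction,
$$\|A_{[s,\max I]}x\|_1\le\nu_{I,s}(x)\le6^j\big(\|A_{[s,\max I]}x\|_1+|I|\lambda\|x\|_1\big).\tag{4}$$
So the entries of a guide are at most $\mathrm{poly}$, and it takes $\tilde O(n^2)$ bits.

**Representative queries.** The balls $K_s=\{x:\nu_{I,s}(x)\le1\}$ grow with $s$. They have radius at most $\mathrm{poly}$ and contain $\beta e_1,\dots,\beta e_n$ for some $\beta=1/\mathrm{poly}$.

Start a matrix $X$ with these $n$ columns, *born* at time $\min I$. Go through $s\in I$ in increasing order. While some $x\in K_s$ has $x^\top(XX^\top)^{-1}x>1$, append one by a fixed rule, born at time $s$.

Each addition at least doubles $\det(XX^\top)$. The number $m$ of columns therefore satisfies $2^{m-n}\le(m\cdot\mathrm{poly})^n$, so $m=\tilde O(n)$. The matrix $X$ is a function of the guide and is not stored.

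Call a block $J$ *internal to $I$* if it is a left child in the binary tree and $J\cup J^+\subseteq I$. For such a block, let $X_J$ hold the columns born by time $\max J^+$, and define
$$\|Y\|_{I,J}=\max\{\|Yx\|_2:x\in K_{\max J^+}\}.$$
Every $x$ in this ball satisfies $x=X_JX_J^\dagger x$ and $\|X_J^\dagger x\|_2\le1$.

**Codes.** A *code* for $J$ is a sparse matrix plus a product of two factors of inner dimension $r$, all with $O(\Lambda)$-bit entries. Call this sum $Z$. The code decodes to the $k\times n$ matrix $ZX_J^\dagger$. Its *size* is the number of sparse entries plus $r(k+m)$. Codes of size zero are not stored.

**Lemma 4.2.** *Let $\Delta\ge1$. Every $k\times n$ matrix $Y$ with entries at most $\mathrm{poly}$ is within $\Delta$, in the norm $\|\cdot\|_{I,J}$, of the decoding of a code of size at most*
$$4\varphi(YX_J)\big(1+(k+m)/\Delta^2\big).$$

*Proof.* Round the entries of $YX_J$ to the nearest integers. At most $4\varphi(YX_J)$ of them are nonzero, and the remainder has squared Frobenius norm at most $\varphi(YX_J)$.

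The remainder thus has at most $4\varphi(YX_J)/\Delta^2$ singular values above $\Delta/2$. Keep these components and round their factors. This gives $\|YX_J-Z\|_2\le\Delta$. Finally, $(Y-ZX_J^\dagger)x=(YX_J-Z)X_J^\dagger x$. ∎

**Lemma 4.3.** *With probability $0.99$, every completed node $I$ satisfies $\sum_J\varphi(SA_JX_J)=\tilde O(nk)$, where $J$ ranges over the blocks internal to $I$.*

*Proof.* Fix $I$, a level of blocks, and a column $x$ born at time $s$. The vector $x$ does not depend on $S$. Among the blocks of this level that use $x$, at most one begins before $s$, because then $s\in J\cup J^+$. That block contributes at most $k$.

The other blocks are disjoint subsets of $[s,\max I]$. By (4), their values $\|A_Jx\|_1$ sum to at most $1$. The variables $\varphi(SA_Jx)$ are independent, lie in $[0,k]$, and have total mean at most $k$ by Lemma 4.1.

A Chernoff bound shows that their sum is $O(k\Lambda)$, except with arbitrarily small probability $1/\mathrm{poly}$. Take a union bound, and sum over the $\tilde O(n)$ pairs of a level and a column. ∎

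### 4.3 Algorithm

*Proof of the upper bound in Theorem 1.2.* Let $w=\lceil36^d\Lambda^{C}/\varepsilon^2\rceil$ and $\Delta=\sqrt w/(d^22^d)$. We store only the maximal completed nodes, of which there are at most $d2^d$.

A node $I$ of height $j$ holds its guide, the exact matrix $SA_I$, and a code for each internal block $J$. The decoding $\hat Y_J$ satisfies
$$\|SA_J-\hat Y_J\|_{I,J}\le\Delta_j:=(2^j-1)\Delta.\tag{5}$$

*Merging.* When $I$ is completed, compute its guide. For each internal block $J$, the children supply a matrix $Y'_J$ with $\|SA_J-Y_J'\|_{I,J}\le\Delta_{j-1}$. Indeed, if $J$ is a union of children, we know $SA_J$ exactly. Otherwise $J$ is internal to one child, whose unit balls contain those of $I$.

Store a smallest code whose decoding is within $\Delta_{j-1}+\Delta$ of $Y'_J$, breaking ties by a fixed rule. Its error is at most $2\Delta_{j-1}+\Delta=\Delta_j$, which proves (5). By induction, $\hat Y_J$ depends on $S$ only through the columns indexed by $J$.

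*Space.* The code that Lemma 4.2 gives for the true matrix $SA_J$ is a candidate in this search. By Lemma 4.3, every node therefore uses $\tilde O(4^dn(n+w))$ bits, with probability $0.99$. We abort if this bound is exceeded. The total space is $2^{O(d)}\tilde O(n^2+n/\varepsilon^2)$.

*Queries.* Let $F$ be the sum of $\nu_{I,\max(t_0,\min I)}(x)$ over the stored nodes $I$ that meet the window. By (4),
$$\|Ax\|_1\le F\le6^d\|Ax\|_1+1/2.$$
If $F<1$, return $0$, which is correct by integrality. Otherwise $F\le2\cdot6^d\|Ax\|_1$.

Let $I$ be the stored node containing $t_0$. The interval $[\min I,t_0)$ splits into at most $d^2$ internal blocks $J$ with $t_0\in J^+$. Add the exact sketches of $I$ and all later nodes, subtract these matrices $\hat Y_J$, and multiply by $x$. The result is
$$SAx+\xi,\qquad\xi=\sum_J(SA_J-\hat Y_J)x.$$

Since $x/F\in K_{t_0}\subseteq K_{\max J^+}$, inequality (5) gives $\|\xi\|_2\le d^22^d\Delta F=\sqrt wF$. Moreover, $\xi$ depends only on the columns of $S$ indexed by expired rows. Lemma 4.1 now estimates $\|Ax\|_1$ within $\tilde O(F/\sqrt w)\le\varepsilon\|Ax\|_1$.

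This analysis is for the process without aborts. Including them, the failure probability is at most $0.06$. ∎

## 5 Applications

### 5.1 Least Squares

We apply Theorem 3.1 to $\bar A=[A\ b]$, and in this subsection $n$ denotes its number of columns. Put $G_0=\bar A^\top\bar A$. The singular value assumption gives $G_0\preceq G\preceq(1+\varepsilon/10)G_0$.

*Proof of the upper bound in Theorem 1.3(1).* By the Schur complement formula, $1/\mathrm{OPT}=e_n^\top G_0^{-1}e_n$. So it suffices to estimate $e_n^\top G^{-1}e_n$ to relative error $2\varepsilon/3$. We use a Neumann series with independent estimates, as in [ABH17].

Choose $\delta$ by (2). Put $E=H^{-1/2}(G-H)H^{-1/2}$, so that $0\preceq E\preceq I/99$. Up to a known factor, our target is $u^\top(I+E)^{-1}u\in[0.99,1]$, where $u$ is the unit vector parallel to $H^{-1/2}e_n$.

Run $q=O(\log(1/\varepsilon))$ independent copies of Theorem 3.1. They share the same $H$. After conjugation by $H^{-1/2}$, they give independent unbiased estimates $E_1,\dots,E_q$ of $E$. Their variance on pairs of unit vectors is at most $\sigma^2=\min(\varepsilon^2,1/n)/100$.

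Set $z_0=0$ and $z_j=u-E_jz_{j-1}$. Then $\mathbb Ez_j=\sum_{i<j}(-E)^iu$, which has norm at most $1$. Let $v_j=\max_{\|y\|_2=1}\operatorname{Var}(y^\top z_j)$. Conditioning on $z_{j-1}$ gives
$$v_j\le\sigma^2\,\mathbb E\|z_{j-1}\|_2^2+\|E\|_2^2v_{j-1}\le\sigma^2(1+nv_{j-1})+v_{j-1}/99^2\le\sigma^2+v_{j-1}/50.$$
Hence $v_q\le\varepsilon^2/90$. The bias of $u^\top z_q$ is at most $99^{-q}\le\varepsilon/10$. It differs from its mean by more than $\varepsilon/2$ with probability at most $4/90$. ∎

*Proof of the upper bound in Theorem 1.3(2).* This is a standard perturbation argument. Take $\delta=\sqrt\varepsilon/4$ and $H_0=H-\lambda I$. Then $-\gamma G_0\preceq G_0-H_0\preceq\gamma G_0$ with $\gamma=\sqrt\varepsilon/2$.

Among vectors with last coordinate $-1$, let $y^*$ minimize the form $G_0$ and let $\hat y$ minimize the form $H_0$. For $h=\hat y-y^*$, optimality gives $h^\top G_0y^*=0=h^\top H_0\hat y$. Thus
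$$(1-\gamma)\|h\|_{G_0}^2\le h^\top H_0h=h^\top(G_0-H_0)y^*\le\gamma\|h\|_{G_0}\sqrt{\mathrm{OPT}}.$$
The cost of $\hat y$ is $\mathrm{OPT}+\|h\|_{G_0}^2\le(1+\varepsilon)\mathrm{OPT}$. ∎

### 5.2 Covariance Approximation

*Proof of the upper bound in Theorem 1.4.* We recognize $A=0$ by storing the time of the last nonzero row. Otherwise, choose $\delta$ by (2). Summing the variances of all entries gives
$$\mathbb E\|H-\lambda I+\hat E-A^\top A\|_F^2\le\frac{\varepsilon^2}{100}(\operatorname{tr}G)^2\le\frac{\varepsilon^2}{25}\|A\|_F^4.$$
Apply Markov's inequality. Then project the estimate onto the positive semidefinite cone, which does not increase the error, and factor it as $B^\top B$. ∎

## 6 Lower Bounds

We reduce from Augmented Indexing (Fact A.3). Let $K=\lfloor c\log M\rfloor$ for a small absolute constant $c$. By $(\star)$, we have $K\ge1$, all entries used below are at most $M$, and Alice's stream has at most $W-n-1$ rows.

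Bob receives the algorithm's state. He can append up to $n+1$ rows of his own, and then append zero rows until exactly a chosen suffix of Alice's rows remains active.

### 6.1 Norm Queries and Covariance

We first record the elementary bound for constant accuracy.

**Lemma 6.1.** *Assume $(\star)$ and let $p\in\{1,2\}$. Returning $(1\pm\frac12)\|Ax\|_p^p$ requires $\Omega(n^2\log M)$ bits.*

*Proof.* Let $m=\lfloor n/2\rfloor$. Alice orders her bits $\beta_{ijs}$ lexicographically, where $i,j\in[m]$ and $0\le s<K$. She sets $R_{ij}=\sum_s\beta_{ijs}4^s$ and streams the rows of $[I_m\ R]$.

To recover $\beta_{ijs}$, Bob expires the rows before row $i$. He queries $x=(u,e_j)$, where $u_{i'}=-R_{i'j}$ for $i'>i$, $\ u_i=-\sum_{s'>s}\beta_{ijs'}4^{s'}$, and the other entries of $u$ are zero.

The only possibly nonzero entry of $Ax$ is $\sum_{s'\le s}\beta_{ijs'}4^{s'}$. It is at least $4^s$ if the bit is $1$, and below $4^s/3$ otherwise. The estimate distinguishes these cases. ∎

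**The hard instance.** Let $s=\lfloor\sqrt{n/2}\rfloor$ and $m=s^2$, and let $T\ge1$ be an integer. Alice arranges her bits as sign matrices $X_1,\dots,X_{KT}\in\{\pm1\}^{m\times m}$. For $j=1,\dots,KT$, she streams the rows of
$$\mu_j\,[\,sI_m\ \ X_j\,],\qquad\mu_j=2^{K-\lceil j/T\rceil},$$
padded with zero columns.

Bob wants $(X_j)_{ab}$ and knows all later matrices. He expires the earlier ones. Put
$$\tau=\sum_{i\ge j}(\mu_i/\mu_j)^2\le2T,\qquad Z=\sum_{i\ge j}(\mu_i/\mu_j)^2X_i.$$
On the first $2m$ coordinates,
$$\frac{A^\top A}{\mu_j^2}=\begin{pmatrix}\tau mI_m&sZ\\ sZ^\top&*\end{pmatrix},\tag{6}$$
and every diagonal entry equals $\tau m$. Bob knows $Z-X_j$, so any estimate of $Z_{ab}$ with error below $1$ reveals his bit. If he obtains one with probability $2/3$, the algorithm uses $\Omega(KTm^2)$ bits.

*Proof of the lower bound in Theorem 1.1.* If $\varepsilon>1/(16s)$, Lemma 6.1 suffices. Otherwise take $T=\lfloor1/(16\varepsilon s)\rfloor$ and query $x=(e_a,e_b)$. By (6),
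$$\|Ax\|_2^2/\mu_j^2=2\tau m+2sZ_{ab}\le8Tm.$$
Bob learns $Z_{ab}$ within $4\varepsilon Ts\le1/4$. This gives $\Omega(Kn^{3/2}/\varepsilon)$ bits, and Lemma 6.1 supplies the other term. ∎

*Proof of the lower bound in Theorem 1.2.* Combine Lemma 6.1 with Fact A.4, whose instance fits inside one window. ∎

*Proof of the lower bound in Theorem 1.4.* Use the same $T$. Since $\|A\|_F^2\le4Tm^2\mu_j^2$, the off-diagonal block of the output gives $Z$ with Frobenius error at most $4\varepsilon Tm^2/s\le m/4$. So at most $1/16$ of its entries have error $1$ or more.

The pair $(a,b)$ is uniform and independent of the run. Bob therefore succeeds with probability at least $\frac9{10}\cdot\frac{15}{16}$. ∎

### 6.2 Least Squares

Alice gives all her rows response $0$. As in [LWW21], Bob fixes variables by appending heavy rows.

*Proof of the lower bound in Theorem 1.3(1).* To simulate a query $x$ in either reduction above, Bob appends the rows $(he_i\mid hx_i)$ for $i\in[n]$, and the row $(0\mid1)$. Here $h=\lceil\|A\|_2^2\|x\|_2/\sqrt\varepsilon\rceil$, with the norms replaced by known upper bounds. The appended rows ensure that the smallest singular value is at least $1/(2+\|x\|_2)\ge1/M$.

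Let $Q=A^\top A$ and $F=\|Ax\|_2^2$. Then
$$\mathrm{OPT}=1+x^\top Q(I+Q/h^2)^{-1}x\in[1+F-\varepsilon,\ 1+F].$$
Bob subtracts $1$ from the estimate and rounds values below $1/2$ to zero. Since $F$ is an integer, he obtains $(1\pm3\varepsilon)F$. The reductions for Theorem 1.1 now apply. ∎

*Proof of the lower bound in Theorem 1.3(2).* Use the hard instance with $T=\lfloor1/(14\sqrt\varepsilon)\rfloor$. Write the variable as $(u,y)$ with $u\in\mathbb R^m$. Bob appends rows so that the objective is
$$\|A(u,y)\|_2^2+h^2\|y-e_b\|_2^2+1,$$
where $h$ is an integer upper bound on $10\|A\|_2/\varepsilon$. These rows and the block $sI_m$ ensure that the smallest singular value is at least $1/(4+2s)\ge1/M$.

Let $g(u)=\|A(u,e_b)\|_2^2$ and $V=\mu_j^2\tau m\ge1$. By (6),
$$g(u)=g(u^*)+V\|u-u^*\|_2^2,\qquad u^*=-\frac{Ze_b}{\tau s},\qquad g(u^*)\le V.$$
A $(1+\varepsilon)$-approximate solution $(\hat u,\hat y)$ has objective at most $(1+\varepsilon)(g(u^*)+1)$. Therefore
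$$\|A(\hat u,\hat y)\|_2^2\le g(u^*)+2\varepsilon V,\qquad\|A\|_2\|\hat y-e_b\|_2\le\varepsilon\sqrt V/5.$$

The triangle inequality gives $g(\hat u)\le g(u^*)+3\varepsilon V$, so $\|\hat u-u^*\|_2^2\le3\varepsilon$. Hence
$$\|\tau s\hat u+Ze_b\|_2^2\le12\varepsilon T^2m\le m/16.$$
Thus $-\tau s\hat u$ estimates at least $15/16$ of the entries of $Ze_b$ with error below $1$. The index $a$ is uniform and independent of the run, so Bob succeeds with probability above $2/3$. The algorithm uses $\Omega(Kn^2/\sqrt\varepsilon)$ bits. ∎

## A Notation and Auxiliary Results

Logarithms are base two, and $\Lambda=\log(nWM/\varepsilon)$. We write $\mathrm{poly}$ for $2^{O(\Lambda)}$, $\|\cdot\|_2$ for the Euclidean or operator norm, and $X^\dagger$ for the pseudoinverse.

An error is *negligible* if it is at most $2^{-C\Lambda^2}$. Storing $O(\Lambda^2)$ bits per number achieves this. The estimators of Sections 3 and 5 are sums of products of $O(\Lambda)$ matrices of norm at most $\mathrm{poly}$, and invert only matrices whose inverses have norm at most $\mathrm{poly}$. Negligible errors change them by less than any prescribed $1/\mathrm{poly}$, which the slack in our bounds absorbs. We therefore analyze their exact versions.

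**Fact A.1** (CountSketch [CCF04]). *Let $P$ have $k$ rows and one random sign in a uniformly random position of each column. The signs and positions are independent of each other, and each family is 4-wise independent. Then $\mathbb E\langle Pu,Pv\rangle=\langle u,v\rangle$ and $\operatorname{Var}\langle Pu,Pv\rangle\le(2/k)\|u\|_2^2\|v\|_2^2$.*

**Fact A.2** (Online $\ell_1$ coresets [WY23, Theorem 3.8 and Section 1.1.3]). *Let $a_1,\dots,a_N\in\mathbb R^n$, and suppose the nonzero singular values of every prefix lie in $[1/\kappa,\kappa]$. Then there are weights $\omega_i\ge0$, at most $n\cdot\mathrm{polylog}(nN\kappa)$ of them nonzero, such that for all $j$ and $x$,*
$$\frac12\sum_{i\le j}|\langle a_i,x\rangle|\le\sum_{i\le j}\omega_i|\langle a_i,x\rangle|\le\frac32\sum_{i\le j}|\langle a_i,x\rangle|.$$

**Fact A.3** (Augmented Indexing [MNSW98]). *Alice has $B$ uniformly random bits. Bob has a uniformly random index $i$ and all bits after position $i$. A public-coin one-way protocol in which Bob recovers bit $i$ with probability $2/3$ sends $\Omega(B)$ bits.*

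**Fact A.4** ([LWW21, Theorem 1.1 and its proof]). *Let $\varepsilon\le1/C$ and $n\ge C\log(1/\varepsilon)$. Consider matrices with $n$ columns, $(n/\varepsilon^2)\,\mathrm{polylog}(n/\varepsilon)$ rows and $O(\log(n/\varepsilon))$-bit entries. A data structure that returns $(1\pm\varepsilon)\|Ax\|_1$ with probability $9/10$ for each fixed $x\in\{-1,0,1\}^n$ needs $\tilde\Omega(n/\varepsilon^2)$ bits.*
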